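\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\D}{\mathrel{D}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\Q}{\mathrel{Q}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\WM}{\mathit{WM}}
\newcommand{\NW}{\mathit{NW}}
\newcommand{\NWM}{\mathit{NWM}}
\newcommand{\PE}{\mathit{PE}}
\newcommand{\PEM}{\mathit{PEM}}
\newcommand{\inh}{\mathit{inh}\text{-}}

\title{Order Independence from a Single Round\\ of Strategy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt (2004) showed that twelve strategy elimination procedures for finite
games are order independent, six of them up to a renaming of strategies.
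Among these results are the theorems of Marx and Swinkels on nice weak
dominance. We derive all twelve from one short argument, which treats pure
and mixed strategies together and checks no confluence property. It is
enough to compare the minimal games that can be reached in one round. Two
such games agree, because the maps that send the strategies of each to
their dominators in the other are mutually inverse. Apt's general theorems
follow as well, given the irreflexivity assumption that their mixed
versions use tacitly.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Preliminaries}

Fix a finite strategic game $H$ with disjoint strategy sets
$H_1,\dots,H_n$, and let $p=(p_1,\dots,p_n)$ be the vector of its payoff
functions. A \df{restriction} $X$ is given by non-empty sets
$X_i\subseteq H_i$. We identify it with their union and write $X-s$ for
$X\setminus\{s\}$ and $X_{-i}$ for $\prod_{j\ne i}X_j$. The set of mixed
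strategies supported in $T$ is $\Delta(T)$. Pure strategies are regarded as
point masses, and $p$ is extended by taking expectations.

A \df{dominance relation} $D$ specifies in every game $X$ some pairs
$s\in X_i$, $m\in\Delta(X_i)$. For these we write $s\D m$ and say that $m$
dominates $s$ in $X$. The relation is \df{pure} if $m$ is always a pure
strategy. The standard examples depend only on the \df{gain}
$d=\delta(s,m)$, which is the function
\[
d:X_{-i}\to\mathbb{R}^n,\qquad d(x)=p(m,x)-p(s,x).
\]
They are:
\begin{itemize}
\item \df{strict dominance} $\SM$: $d_i(x)>0$ for all $x$;
\item \df{weak dominance} $\WM$: $d_i(x)\ge0$ for all $x$, and $d_i(x)>0$
for some $x$;
\item \df{nice weak dominance} $\NWM$: weak dominance, with $d(x)=0$
whenever $d_i(x)=0$;
\item \df{payoff equivalence} $\PEM$: $d=0$.
\end{itemize}
Admitting only pure $m$ gives the relations $S$, $W$, $\NW$ and $\PE$.

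For restrictions $Y\subsetneq X$ we write $X\Ra_D Y$ if, for all $i$, every
$s\in X_i\setminus Y_i$ is dominated in $X$ by a member of $\Delta(Y_i)$.

For a non-empty $Z\subseteq X_{-i}$, let $(X_i,Z)$ be the game in which the
opponents of player $i$ are confined to $Z$. In the four definitions above,
$x$ then ranges over $Z$. The \df{inherent} reduction $X\Ra_{\inh D}Y$ holds
if $Y\subsetneq X$ and, for all $i$ and all such $Z$, every
$s\in X_i\setminus Y_i$ is dominated in $(X_i,Z)$ by a member of
$\Delta(Y_i)$. Nothing below changes if only product sets $Z$ are admitted.

A \df{normal form} of $X$ is a restriction that is reached from $X$ in zero
or more steps (written $\Ra^*$) and admits no further step. We write
$X\sim Y$ if there are bijections $f_i:X_i\to Y_i$ with
$p(f_1(x_1),\dots,f_n(x_n))=p(x)$ for all profiles $x$ of $X$. A reduction
is \df{UN} if every restriction has exactly one normal form. It is
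\df{$\sim$-UN} if any two normal forms of the same restriction are related
by $\sim$.

\subsection{Background}

The following statement collects the results of Apt \cite{Apt04}. Parts (i)
and (ii) are the twelve entries of his concluding table, and part (iii) is
his Theorems 11.6 and 13.6.

\begin{theorem}[Order Independence]\label{thm:main}
Let $H$ be a finite game.
\begin{enumerate}
\item The reductions by $S$, $\SM$, $\inh W$, $\inh\NW$, $\inh\WM$ and
$\inh\NWM$ are UN.
\item The reductions by $\PE$, $\PEM$, $S\cup\PE$, $\SM\cup\PEM$,
$\NW\cup\PE$ and $\NWM\cup\PEM$ are $\sim$-UN.
\item Let $(R,Q)$ be $(\NW,\PE)$ or $(\NWM,\PEM)$. If $X$ and $X'$ are
$\Ra_R$-normal forms of $H$, then $X\Ra_Q^*N$ and $X'\Ra_Q^*N'$ for some
$\Ra_{R\cup Q}$-normal forms $N\sim N'$.
\end{enumerate}
\end{theorem}

Several cases predate \cite{Apt04}: see Gilboa, Kalai and Zemel
\cite{GKZ90} for $S$, Osborne and Rubinstein \cite{OR94} for $\SM$,
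B\"orgers \cite{Bor90} for inherent weak dominance, and Marx and Swinkels
\cite{MS97} for nice weak dominance. The closest work on the proofs is the
following.
\begin{itemize}
\item In \cite{Apt04}, each family of reductions is shown to be weakly
confluent, possibly modulo $\sim$. Newman's Lemma \cite{New42}, or its
version modulo an equivalence \cite{Hue80}, is then applied. Part (ii) takes
four such arguments: for $\PE$, for $\PEM$, for unions of pure relations and
for unions of mixed ones. Part (iii) adds a commutation argument.
\item Apt \cite{Apt11} later gave a simpler common treatment of $S$, $\SM$,
$\inh W$ and other exactly order independent procedures. Like \cite{GKZ90},
it compares each step with the removal of all dominated strategies. It does
not address (ii) or (iii).
\item {\O}sterdal \cite{Ost05}, building on Gretlein \cite{Gre83}, compares
arbitrary elimination with maximal elimination. He obtains the pure
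Marx--Swinkels theorem for games with transference of decisionmaker
indifference.
\item Luo, Qian and Qu \cite{LQQ20} give monotonicity conditions for the
order independence of abstract procedures, including a result on outcomes
that applies to nice weak dominance.
\end{itemize}

\subsection{Motivation}

The difficulty in (ii) is that two strategies may dominate each other. One
can then no longer remove all dominated strategies at once, and the
argument of \cite{GKZ90,Apt11} loses its reference point. We use instead
\emph{any} inclusion-minimal game that can be reached in one step.

Minimality does most of the work. Given two minimal sets of strategies of a
player, send each member of one to itself, if it lies in the other, and to
a dominating mixture over the other if not. Going there and back must
return every strategy to itself, or that strategy could have been dropped.
Mutually inverse stochastic maps are bijections, so the two sets match.

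This argument concerns one player in one game. It does not ask whether a
dominator is pure or mixed, or whether a strategy is removed for being
worse or for being redundant. It therefore replaces all the confluence
arguments of \cite{Apt04} at once. For (i), where the outline is that of
\cite{GKZ90,Apt11}, it replaces the inductive construction of dominators in
\cite[Lemma 5.1]{Apt04} and \cite[Lemma 1]{Apt11}.

Several ingredients are borrowed. Hereditarity comes from \cite{GKZ90}.
Regularity and the hereditarity of $\NWM\cup\PEM$ are taken from
\cite{Apt04}, and the use of this union goes back to \cite{MS97}. Passing
to a smallest counterexample is the induction that underlies Newman's
Lemma. The there-and-back argument is modelled on Stong's proof that a
finite space has a unique core \cite{Sto66}, and unique minimal generating
sets are familiar from convex geometries \cite{EJ85}. Our proofs invoke no
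result from these papers.

\subsection{Organization of the paper}

Section \ref{sec:ars} reduces order independence to a statement about one
round, and Section \ref{sec:dom} proves that statement. Sections
\ref{sec:appl} and \ref{sec:inh} deduce Theorem \ref{thm:main}. Section
\ref{sec:comb}, which is not needed for that purpose, recovers Apt's two
Combination Theorems. Section \ref{sec:concl} matches the results with
those of \cite{Apt04}.

\section{Abstract Reduction Systems}\label{sec:ars}

Let $\Ra$ be a relation on restrictions such that $X\Ra Y$ implies
$Y\subsetneq X$. Say that $Y$ \df{covers} $X$ if $X\Ra Y$ or $X=Y$. A
\df{minimal cover} is one that is minimal under inclusion. Throughout this
section we assume the \df{interval property}:
\begin{quote}
if $Y$ covers $X$ and $Y\subseteq X'\subseteq X$, then $X'$ covers $X$ and
$Y$ covers $X'$.
\end{quote}
In particular, every step splits into deletions of single strategies. This
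is the one-at-a-time property of \cite{Apt04}.

Let $\approx$ be either equality or $\sim$; `equivalent' refers to this
relation. Call $\Ra$ \df{$\approx$-invariant} if $X\approx X'$ and
$X\Ra X-s$ imply that $X'\Ra Y'$ for some $Y'\approx X-s$. For equality this
is automatic. For $\sim$ it is Apt's bisimilarity, required only of single
deletions.

\begin{note}[Copying]\label{note:copy}
If $\Ra$ is $\approx$-invariant and $X\approx X'$, then each normal form of
$X$ is equivalent to a normal form of $X'$.
\end{note}
\begin{proof}
Reach the normal form by single deletions and copy them from $X'$. The copy
ends in a normal form, since a further deletion could be copied back.
\end{proof}

Call $X$ \df{ambiguous} if it has two inequivalent normal forms, and
\df{critical} if, in addition, no proper restriction of $X$ is ambiguous.
By finiteness, every ambiguous restriction contains a critical one.

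\begin{lemma}[Minimal Cover]\label{lem:cover}
A critical $X$ has minimal covers $M,M'\neq X$ such that no normal form of
$M$ is equivalent to a normal form of $M'$.
\end{lemma}
\begin{proof}
Let $N\not\approx N'$ be normal forms of $X$, and let $X\Ra Y$ be the first
step towards $N$. Choose a minimal cover $M$ of $X$ inside $Y$. Then $M$
covers $Y$, so its normal forms are normal forms of $Y$. As $Y$ is not
ambiguous, they are equivalent to $N$. Obtain $M'$ from $N'$ in the same
way.
\end{proof}

Together with the Copying Note this gives our criterion.

\begin{corollary}[One Round]\label{cor:round}
Suppose that $\Ra$ has the interval property and is $\approx$-invariant. If
the minimal covers of each restriction are equivalent to one another, then
so are its normal forms. \qed
\end{corollary}

\section{Dominance Relations}\label{sec:dom}

A dominance relation $D$ is \df{hereditary} if $s\D m$ passes from $X$ to
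every restriction of $X$ that contains $s$ and the support of $m$. Then
$\Ra_D$ has the interval property: if $Y$ covers $X$ and
$Y\subseteq X'\subseteq X$, the dominators supported in $Y$ are also
supported in $X'$, and they remain dominators in $X'$.

Write $m[t/m']=m+m(t)(m'-t)$ for the result of replacing $t$ by $m'$ in
$m$. As in \cite{Apt04}, $D$ is \df{regular} if in every game it satisfies
\begin{itemize}
\item \df{cancellation}: if $s\D(1-\alpha)s+\alpha m$ with $0<\alpha\le1$,
then $s\D m$;
\item \df{substitution}: if $s\D m$ and $t\D m'$, then $s\D m[t/m']$.
\end{itemize}
For a pure relation, regularity is just transitivity. Indeed, if
$(1-\alpha)s+\alpha m$ is pure then it equals $m$, and for pure $m$
substitution has an effect only when $m=t$.

Distinct strategies $s,t$ are \df{tied} if $s\D t$ and $t\D s$. We call $D$
\df{irreflexive} if $s\D s$ never holds. By substitution, an irreflexive
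regular relation has no ties.

Now fix one game and the strategy set $V$ of one player. A set
$T\subseteq V$ \df{spans} if each $s\in V\setminus T$ is dominated by some
$\pi(s)\in\Delta(T)$. A \df{basis} is a minimal spanning set. Spanning sets
are non-empty, so a minimal cover for $\Ra_D$ consists of one basis for
each player.

Given a spanning set $T$, choose such dominators $\pi(s)$, put $\pi(t)=t$
for $t\in T$, and extend linearly to a \df{projection}
$\pi:\Delta(V)\to\Delta(T)$. Since each $\pi(s)$ is supported in $T$, we
obtain $\pi(m)$ from $m$ by replacing the strategies outside $T$ one after
another. So for regular $D$
\begin{equation}\label{eq:proj}
s\D m\quad\text{implies}\quad s\D\pi(m).
\end{equation}

\begin{lemma}[Projection]\label{lem:proj}
Let $D$ be regular and let $T$ be a basis with projection $\pi$. If $t\in T$
and $t\D m$, then $\pi(m)=t$.
\end{lemma}
\begin{proof}
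Otherwise $\pi(m)=(1-\alpha)t+\alpha m'$ with $\alpha>0$ and
$m'\in\Delta(T-t)$. By (\ref{eq:proj}) and cancellation, $t\D m'$. By
substitution, $s\D\pi(s)[t/m']$ for each $s\notin T$. So $T-t$ spans,
contrary to minimality.
\end{proof}

\begin{lemma}[Basis]\label{lem:basis}
Let $D$ be regular. Between any two bases there is a bijection that sends
each strategy to itself or to a strategy tied with it.
\end{lemma}
\begin{proof}
Let $T$ and $U$ be bases with projections $\pi$ and $\rho$. For $t\in T$ we
have $\rho(t)=t$ or $t\D\rho(t)$. So the Projection Lemma and symmetry give
\[
\pi(\rho(t))=t\quad(t\in T),\qquad\qquad\rho(\pi(u))=u\quad(u\in U).
\]
The first equation expresses the point mass $t$ as an average of the
distributions $\pi(u)$, with $u$ in the support of $\rho(t)$. For any such
$u$ we therefore have $\pi(u)=t$, and the second equation gives
$\rho(t)=u$. Thus $\rho$ maps $T$ into $U$, likewise $\pi$ maps $U$ into
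$T$, and the two maps are mutually inverse. If $u\ne t$, then
$t\D\rho(t)=u$ and $u\D\pi(u)=t$.
\end{proof}

\begin{theorem}[Elimination]\label{thm:elim}
Let $D$ be hereditary and regular.
\begin{enumerate}
\item If no restriction has tied strategies, in particular if $D$ is
irreflexive, then $\Ra_D$ is UN.
\item If in every restriction tied strategies are payoff equivalent, and
$\Ra_D$ is $\sim$-invariant, then $\Ra_D$ is $\sim$-UN.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M,M'$ be minimal covers of $X$, and let $f_i:M_i\to M'_i$ be the
bijections of the Basis Lemma. In case (i) they are identities, so $M=M'$.
In case (ii), replacing the coordinates $x_i$ of a profile by $f_i(x_i)$ one
at a time stays within $X$ and never changes $p$, so $M\sim M'$. Apply the
One Round Corollary \ref{cor:round}.
\end{proof}

For irreflexive regular $D$ the basis is the set of undominated strategies.
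These lie in every spanning set, while a dominated member $t$ of a basis
would satisfy $t\D t$ by (\ref{eq:proj}) and the Projection Lemma. So in this
case any set of dominated strategies can be removed in one step, which is
the content of the Equivalence Lemmas of \cite{Apt04}.

\section{Strict Dominance, Nice Weak Dominance and Payoff Equivalence}
\label{sec:appl}

For the standard relations, the hypotheses of the Elimination Theorem come
from the linearity of the gain. Put
\[
C_i=\{v\in\mathbb{R}^n: v_i>0\}\cup\{0\}.
\]
This is a convex cone. The relation $\NWM\cup\PEM$ says that all values of
the gain lie in $C_i$, and $\NWM$ says in addition that the gain is not the
zero function.

\begin{lemma}[Cone]\label{lem:cone}
The following hold, also for the pure versions of the relations.
\begin{enumerate}
\item $\SM$, $\WM$ and $\NWM$ are regular and irreflexive, and $\SM$ is
hereditary.
\item $\PEM$, $\SM\cup\PEM$ and $\NWM\cup\PEM$ are regular and hereditary,
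and strategies tied under them are payoff equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the six relations has the form $\delta(s,m)\in K$, where $K$ is
closed under sums and positive multiples and $K\cap-K\subseteq\{0\}$.
Regularity follows from
\begin{align*}
\delta(s,(1-\alpha)s+\alpha m)&=\alpha\,\delta(s,m),\\
\delta(s,m[t/m'])&=\delta(s,m)+m(t)\,\delta(t,m').
\end{align*}
In (i) we have $0\notin K$. In (ii), a tie gives $\delta(s,t)\in K\cap-K$, so
$\delta(s,t)=0$. Each of $\SM$, $\PEM$ and $\NWM\cup\PEM$ imposes a condition
on every value of the gain separately, so these relations and their unions
are hereditary. The pure versions are transitive, hence regular, and they
inherit the other properties.
\end{proof}

These relations are defined by payoffs alone, so their reductions are
$\sim$-invariant. The Elimination Theorem \ref{thm:elim} now gives
\textbf{Theorem \ref{thm:main}(ii)}, and also \textbf{Theorem
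\ref{thm:main}(i) for $S$ and $\SM$}.

For part (iii) we need to know that removing redundant strategies creates
no new dominations.

\begin{note}[Redundance]\label{note:red}
If $X\Ra^*_{\PEM}Y$ and $s\mathrel{\NWM}m$ holds in $Y$, then it holds
in~$X$.
\end{note}
\begin{proof}
We may assume that $Y=X-u$, where $u$ is payoff equivalent in $X$ to a
mixture $\mu$ supported in $Y$. Let $s$ belong to player $i$. If $u$ does
too, the gain is the same in both games. If not, the value of the gain at a
profile containing $u$ is a $\mu$-average of its values on $Y_{-i}$, so it
lies in $C_i$. The gain is non-zero on $X_{-i}$ because it is non-zero on
$Y_{-i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $N,N'$ be $\Ra_Q$-normal forms of $X,X'$. If $N$ admitted an
$(R\cup Q)$-step, it would admit a single deletion, necessarily of the form
$N\Ra_R N-s$. Every $Q$-step is a $\PEM$-step, so the Redundance Note would
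give $X\Ra_R X-s$, which is impossible. Thus $N$, and likewise $N'$, is an
$\Ra_{R\cup Q}$-normal form of $H$. By part (ii), $N\sim N'$.
\end{proof}

\begin{corollary}[Weak Elimination]\label{cor:weak}
If $W=\NW$ in all restrictions of $H$, then parts (ii) and (iii) of Theorem
\ref{thm:main} hold with $W$ in place of $\NW$. The same is true of $\WM$
and $\NWM$. \qed
\end{corollary}

This includes all six indifference conditions as they are formulated in
\cite{Apt04}. The conditions TDI$^+$ and TDIM$^+$ are the hypotheses of the
corollary. They follow from TDI and TDIM, which say, for pure and for mixed
$m$ respectively, that $d_i(x)=0$ implies $d(x)=0$. Finally, TDI$^{++}$ and
TDI$^*$ say that in every restriction $d_i\equiv0$ implies $d\equiv0$.
Confining the opponents to a single profile $x$ turns them into TDI and
TDIM.

\section{Inherent Dominance}\label{sec:inh}

Here $D$ is defined on the games $(T,Z)$ with $T\subseteq H_i$ and
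$Z\subseteq H_{-i}$ non-empty, and the hypotheses refer to these games. It
satisfies \df{IIIA} (individual independence of irrelevant alternatives
\cite{GKZ90}) if, for fixed $Z$, the truth of $s\D m$ in $(T,Z)$ is the same
for all $T$ that contain $s$ and the support of $m$.

\begin{theorem}[Inherent Elimination]\label{thm:inh}
If $D$ satisfies IIIA, then $\Ra_{\inh D}$ has the interval property. If $D$
is also regular and irreflexive, then $\Ra_{\inh D}$ is UN.
\end{theorem}
\begin{proof}
Let $Y$ cover $X$ and let $Y\subseteq X'\subseteq X$. The same dominators
show that $X'$ covers $X$. Each $Z\subseteq X'_{-i}$ is a subset of
$X_{-i}$, and IIIA carries the required dominations from $(X_i,Z)$ to
$(X'_i,Z)$. So $Y$ covers $X'$.

If $D$ is regular and irreflexive, the Basis Lemma \ref{lem:basis} shows
that $X_i$ has a unique basis $B_{i,Z}$ in each game $(X_i,Z)$. The
spanning sets are then its supersets. So $X$ has a unique minimal cover,
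with strategy sets $\bigcup_Z B_{i,Z}$, and the One Round Corollary
\ref{cor:round} applies.
\end{proof}

The relations $W$, $\NW$, $\WM$ and $\NWM$ depend only on the gain, so they
satisfy IIIA. The proof of the Cone Lemma \ref{lem:cone}, with $x$ ranging
over $Z$, shows that they are regular and irreflexive. This completes the
proof of Theorem \ref{thm:main}.

\section{Combining Two Dominance Relations}\label{sec:comb}

Apt's Combination Theorems concern unions $R\cup Q$ in which $Q$ is assumed
to be order independent up to $\sim$ but need not be regular. Minimal
covers handle this case too. Say that $R$ is \df{closed under} $Q$ if, in
every game, $s\R m[t/m']$ holds whenever $m(t)>0$ and either
\[
s\R m\ \text{ and }\ t\Q m',\qquad\text{or}\qquad
s\Q m\ \text{ and }\ t\R m'.
\]
For pure relations this means $R\circ Q\subseteq R$ and
$Q\circ R\subseteq R$. For mixed ones it follows from the condition in
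\cite{Apt04}, which omits the proviso $m(t)>0$. Let $\Ra_{1,Q}$ consist of
the $Q$-steps that delete a single strategy.

\begin{theorem}[Combination]\label{thm:comb}
Suppose that
\begin{itemize}
\item $R$ is regular, irreflexive and closed under $Q$;
\item $D=R\cup Q$ is hereditary;
\item $\Ra_R$ and $\Ra_Q$ are $\sim$-invariant, and $\Ra_{1,Q}$ is
$\sim$-UN.
\end{itemize}
Then $\Ra_D$ is $\sim$-UN.
\end{theorem}
\begin{proof}
First, a basis $T$ for $D$ contains no $R$-dominated strategy. Indeed,
suppose that $t\in T$ and $t\R m$, and let $\pi$ be a projection for $T$.
Substitution and closedness give $t\R\pi(m)$, and $\pi(m)\ne t$ by
irreflexivity. Cancellation gives $t\R m'$ with $m'\in\Delta(T-t)$. Then
$s\D\pi(s)[t/m']$ for all $s\notin T$, so $T-t$ spans, a contradiction.

Now suppose that some $X$ is critical for $\Ra_D$, and take $M,M'$ from the
Minimal Cover Lemma \ref{lem:cover}. We have $M\cup M'=X$, because both $M$
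and $M'$ cover their union, which is therefore ambiguous. So no strategy is
$R$-dominated in $X$.

Choose $s\in X\setminus M$ and $s'\in X\setminus M'$. Deleting either one is
a $D$-step, hence a $Q$-step. So $X-s$ and $X-s'$ have equivalent
$\Ra_{1,Q}$-normal forms. The reduction $\Ra_D$ is $\sim$-invariant, since
each single deletion is an $R$-step or a $Q$-step. By the Copying Note
\ref{note:copy}, $X-s$ and $X-s'$ therefore have equivalent $\Ra_D$-normal
forms. But these two games are unambiguous and are covered by $M$ and $M'$
respectively. This contradicts the choice of $M$ and $M'$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the procedures considered here, order independence is decided in a
single round. The interval property lets us compare any step with a step to
a minimal cover, and the Basis Lemma shows that minimal covers agree. The
table locates the results of \cite{Apt04} in the present paper.

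\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Result & In \cite{Apt04} & Here\\
\hline\hline
The twelve procedures & Section 14 & Theorem \ref{thm:main}(i), (ii)\\
Structured elimination & 11.6, 13.6 & Theorem \ref{thm:main}(iii)\\
Weak dominance under TDI & 11.4, 11.7, 13.4, 13.7 &
Corollary \ref{cor:weak}\\
Hereditary relations & 3.4, 5.4 & Theorem \ref{thm:elim}(i)\\
Inherent relations & 4.4, 6.3 & Theorem \ref{thm:inh}\\
Combinations & 10.1, 12.1 & Theorem \ref{thm:comb}\\
One-at-a-time elimination & 3.2, 4.5, 5.2, 6.4 & interval property\\
\hline
\end{tabular}
\end{center}

Two differences in the hypotheses should be recorded. First, the pure
theorems of \cite{Apt04} assume a strict partial order, but the mixed
Theorems 5.4, 6.3 and 12.1 do not list irreflexivity. Their proofs use it,
and they fail without it. The relation $\PEM$ is hereditary and regular and
satisfies IIIA, yet neither $\Ra_{\PEM}$ nor $\Ra_{\inh\PEM}$ is UN in a
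$2\times1$ game with constant payoffs. For Theorem 12.1, take $Q=\PEM$ and
define $R$ by $d_i\ge0$. The $2\times1$ game with payoff vectors $(0,0)$ and
$(0,1)$ then has two inequivalent normal forms.

Second, the statement of Theorem 12.1 speaks of closure under randomized
redundance, where its proof uses closure under $Q$. We have followed the
proof. Neither point affects Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Apt04} K.~R. Apt, Uniform proofs of order independence for various
strategy elimination procedures, \emph{Contributions to Theoretical
Economics} 4(1) (2004), Article 5. arXiv:cs/0403024; our references use the
arXiv numbering.

\bibitem{Apt11} K.~R. Apt, Direct proofs of order independence,
\emph{Economics Bulletin} 31 (2011). arXiv:1004.4727.

\bibitem{Bor90} T. B\"orgers, \emph{Ordinal versus cardinal notions of
dominance}, technical report, University of Basel, 1990. Published in part
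as Pure strategy dominance, \emph{Econometrica} 61 (1993), 423--430.

\bibitem{EJ85} P.~H. Edelman and R.~E. Jamison, The theory of convex
geometries, \emph{Geometriae Dedicata} 19 (1985), 247--270.

\bibitem{GKZ90} I. Gilboa, E. Kalai and E. Zemel, On the order of
eliminating dominated strategies, \emph{Operations Research Letters} 9
(1990), 85--89.

\bibitem{Gre83} R. Gretlein, Dominance elimination procedures on finite
alternative games, \emph{International Journal of Game Theory} 12 (1983),
107--113.

\bibitem{Hue80} G. Huet, Confluent reductions: abstract properties and
applications to term rewriting systems, \emph{Journal of the ACM} 27
(1980), 797--821.

\bibitem{LQQ20} X. Luo, X. Qian and C. Qu, Iterated elimination procedures,
\emph{Economic Theory} 70 (2020), 437--465.

\bibitem{MS97} L.~M. Marx and J.~M. Swinkels, Order independence for
iterated weak dominance, \emph{Games and Economic Behavior} 18 (1997),
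219--245. Corrigendum, 31 (2000), 324--329.

\bibitem{New42} M.~H.~A. Newman, On theories with a combinatorial
definition of ``equivalence'', \emph{Annals of Mathematics} 43 (1942),
223--243.

\bibitem{OR94} M.~J. Osborne and A. Rubinstein, \emph{A Course in Game
Theory}, MIT Press, 1994.

\bibitem{Ost05} L.~P. {\O}sterdal, Iterated weak dominance and subgame
dominance, \emph{Journal of Mathematical Economics} 41 (2005), 637--645.

\bibitem{Sto66} R.~E. Stong, Finite topological spaces, \emph{Transactions
of the American Mathematical Society} 123 (1966), 325--340.

\end{thebibliography}

\end{document}
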